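# Optimal Fair Division from Pairwise Comparisons via Rank Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a fair and efficient allocation of a stream of items when the agents' value distributions are unknown and the only feedback is pairwise comparisons. For independent, non-identical agents, the best approximation to Pareto efficiency compatible with envy-freeness was known to lie between $1/e$ and $0.809$. We determine it. We first reduce the efficiency of a rank-based rule to a one-dimensional integral. This gives a ratio $\alpha_*\approx 0.7795$ for every number of agents, with a finite-horizon error of order $\tilde O(T^{-1/2})$. We then prove that no algorithm attains a larger constant. Finally, we consider agents who remember only one past item. The optimal Pareto ratio is then $\beta_*\approx 0.6630$, and the optimal welfare ratio for identical agents is the Hill–Kertz constant $\gamma_*\approx 0.745$.

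## 1 Introduction

Many learning systems collect comparisons because people give them more reliably than numerical scores. Comparisons identify each person's ordering of the alternatives, but not how strongly one is preferred to another. This matters when a decision must trade one person's interests against another's. Consider a food bank that assigns each donation on arrival. A pantry can say whether it prefers today's donation to an earlier one, but it cannot attach a value to either.

Benadè, Halpern and Psomas [1] formalized this problem. Items arrive online, values are drawn from unknown distributions, and the allocation should be *envy-free* and approximately *Pareto efficient* with high probability. For identical agents with unrestricted memory, they showed that comparisons cost nothing asymptotically. When agents differ, or remember only one item, they showed that a constant fraction of efficiency is lost. They left its size open in all three cases.

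We close the three gaps. The table lists the best ratio that can be guaranteed for every number of agents.

| Agents and objective | Memory | Guarantee in [1] | Impossibility in [1] | Optimal ratio |
|---|---|---|---|---|
| Non-identical, Pareto | unrestricted | $1/e\approx0.368$ | $0.809$ | $\alpha_*\approx 0.7795$ |
| Non-identical, Pareto | one item | $1/e$ | $0.809$ | $\beta_*\approx 0.6630$ |
| Identical, welfare | one item | $1-1/e\approx0.632$ | a constant below $1$ | $\gamma_*\approx 0.745$ |

**Contributions.**

- **An integral criterion for efficiency.** One inequality on the distribution of the winner's rank certifies approximate Pareto efficiency on all instances at once (Proposition 1).
- **The optimal ratio with unrestricted memory.** Empirical rank maximization attains $\alpha_*$ (Theorem 1). No algorithm has a better constant, even offline and with exact ranks (Theorem 2). For two agents, the optimum is $(1+\sqrt5)/4$.
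- **The optimal ratio with one remembered item.** We give an explicit threshold schedule that attains $\beta_*$, together with a matching impossibility result (Theorem 3).
- **A link with prophet inequalities.** For identical agents with one remembered item, the optimal welfare ratio equals the i.i.d. prophet constant (Theorem 4).

## 2 Related work

**Fair division with random values.** For identically distributed agents, giving each item to the agent who values it most is envy-free with high probability [3]. For different distributions, one can give it to the agent with the best quantile [4]. This preserves fairness but can lose efficiency. When values are observed and their distributions are known, both properties can be obtained [2, 5]. Yamada et al. [6] and Procaccia et al. [7] study learning from numerical bandit feedback.

**Learning from comparisons.** The closest work is [1], and we use its model. We also take two algorithmic ideas from it: maximizing estimated quantiles, and testing candidate items until one with a prescribed quantile is in memory. The bound $(1+\sqrt5)/4$ is proved there with two agents. Our additions are the efficiency criterion, the threshold schedule, and impossibility proofs that match it and cover algorithms treating agents asymmetrically. We know of no earlier improvement on the bounds in the table.

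**Connection with auctions and stopping.** Our analysis uses the elementary direction of Border's inequalities [8]. Priority rules with agent-specific thresholds appear in the work of Blumrosen, Nisan and Segal on auctions with bounded communication [9]. The constant $\gamma_*$ comes from the i.i.d. prophet inequality of Hill and Kertz [10, 11] and Correa et al. [12], whose strategy uses random quantile thresholds. Theorem 4 is a reduction to and from that result. Theorems 1–3 do not use it.

## 3 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$. Constants $C$ may depend on the number of agents, the algorithm and the instance, but not on the horizon $T$.

### 3.1 Comparison model

There are $n\ge2$ agents. Item $t$ has a *rank* $U_{it}$ for agent $i$. The ranks are independent and uniform on $[0,1]$, and smaller is better.

An *instance* consists of nonincreasing functions $v_1,\dots,v_n:[0,1]\to[0,1]$, none of which is almost everywhere constant. Agent $i$ values a bundle $A$ at
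$$V_i(A)=\sum_{t\in A}v_i(U_{it}).$$
Taking $v_i(u)=F_i^{-1}(1-u)$ shows that this covers arbitrary non-degenerate value distributions $F_i$ on $[0,1]$. The agents are *identical* if $v_1=\dots=v_n$.

A comparison of items $t$ and $t'$ by agent $i$ reveals whether $U_{it}<U_{it'}$. Ties in value are thus broken consistently at random. Our impossibility results use only instances without ties.

An algorithm may be randomized, does not know the instance, and must give item $t$ to an agent $I_t$ on arrival. We consider two kinds of feedback.

- **Unrestricted memory.** The new item may be compared with all earlier items.
- **One-item memory.** Each agent stores at most one earlier item and compares the new item with it. The algorithm may then replace any agent's stored item by the new one. It may keep all past answers.

### 3.2 Fairness and efficiency

An allocation $(A_1,\dots,A_n)$ is *envy-free* (EF) if $V_i(A_i)\ge V_i(A_j)$ for all $i,j$. It is *$\alpha$-Pareto optimal* ($\alpha$-PO) if no allocation $B$ of the same items satisfies $\alpha V_i(B_i)\ge V_i(A_i)$ for all $i$, with one inequality strict. It has *welfare ratio* $\gamma$ if $\sum_iV_i(A_i)\ge\gamma\sum_t\max_iv_i(U_{it})$.

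**Definition 1 (Optimal ratios).** A ratio $\alpha\in(0,1]$ is *attainable* for $n$ agents if some algorithm is, on every instance, EF and $\alpha$-PO with probability tending to one as $T\to\infty$. The supremum of the attainable ratios is $\alpha_n$ with unrestricted memory and $\beta_n$ with one-item memory. We define $\gamma_n$ in the same way for the welfare ratio, with identical agents and one-item memory.

## 4 Closed-form efficiency guarantee for rank-based rules

In this section the ranks are assumed to be observed. A *rule* $\pi$ is a joint law of $(U,I)$, where $U$ is uniform on $[0,1]^n$ and $I\in[n]$ is the recipient. We write
$$u_{ij}(\pi)=\mathbb E_\pi[v_i(U_i)\mathbf 1\{I=j\}].$$
The scaled rank $R_i=-n\ln(1-U_i)$ is exponential with mean $n$. The *profile* of agent $i$ is the continuous function
$$G_i^\pi(s)=n\,\mathbb P_\pi(I=i,\ R_i\le s),\qquad s\in[0,\infty].$$

**Definition 2.** A rule is *balanced with profile $G$* if, for every $i$:

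- $G_i^\pi=G$;
- $u\mapsto\mathbb P(I=i\mid U_i=u)$ is nonincreasing and not almost everywhere constant;
- $u\mapsto\mathbb P(I=j\mid U_i=u)$ is nondecreasing for every $j\ne i$.

A rule $\pi$, balanced or not, is *$\alpha$-improvable* if there are a rule $\pi'$ and $s_1,\dots,s_n\in(0,\infty)$ such that $\alpha G_i^{\pi'}(s_i)>G_i^\pi(s_i)$ for all $i$.

Efficiency is governed by the functional
$$\Phi_G(\alpha)=\int_0^\infty\ln_+\!\Big(\frac{\alpha s}{G(s)}\Big)\frac{ds}{s^2}=\int_0^\infty\ln_+\!\Big(\frac{\alpha}{H(\zeta)}\Big)d\zeta,\qquad H(\zeta):=\zeta\,G(1/\zeta).\tag{1}$$

**Proposition 1.** *Let $\pi$ be balanced with profile $G$.*

1. *On every instance, $u_{ii}(\pi)>u_{ij}(\pi)$ for all $j\neq i$.*
2. *If $\Phi_G(\alpha)\le1$, then $\pi$ is not $\alpha$-improvable.*
3. *If $\pi$ is not $\alpha$-improvable, then every instance admits a probability vector $\omega$ with*
$$\sum_i\omega_iu_{ii}(\pi)\ge\alpha\,\mathbb E\max_i\omega_iv_i(U_i).\tag{2}$$

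The proof is in Appendix B.

**Illustration.** *Rank maximization* gives each donation to the pantry with the best, that is smallest, rank. It is balanced with profile $G_0(s)=1-e^{-s}$ for every $n$. The function $\Phi_{G_0}$ increases continuously and strictly from $0$ to $\infty$ on $(0,1)$. We define $\alpha_*$ as the unique solution of
$$\int_0^\infty\ln_+\!\Big(\frac{\alpha_*s}{1-e^{-s}}\Big)\frac{ds}{s^2}=1.\tag{3}$$
Numerically, $\alpha_*\approx0.7795$.

## 5 Learning with unrestricted memory

### 5.1 Plug-in algorithm

> **Algorithm 1 (Empirical rank maximization).** Allocate the first item arbitrarily. At round $t\ge2$, let $\widehat U_{it}$ be the fraction of earlier items that agent $i$ prefers to item $t$. Give the item to an agent minimizing $\widehat U_{it}$.

### 5.2 Bound on the efficiency of the algorithm

**Theorem 1.** *For every $n\ge2$, every instance and all sufficiently large $T$, with probability at least $1-C/T$, Algorithm 1 is EF and $\big(\alpha_*-C\sqrt{\ln T/T}\big)$-PO.*

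*Sketch of proof.* The algorithm agrees with exact rank maximization on all but $O(\sqrt{T\ln T})$ items. The strict inequalities of Proposition 1 then give envy-freeness, and the weights in (2) certify efficiency against every allocation. The full proof is in Appendix C.1.

### 5.3 Bound on the efficiency of any algorithm

**Theorem 2.** *We have $\inf_n\alpha_n=\lim_{n\to\infty}\alpha_n=\alpha_*$ and $\alpha_2=(1+\sqrt5)/4$. The upper bounds also hold for algorithms that see all the ranks $U_{it}$ in advance.*

*Sketch of proof.* Ranks carry no information about the instance, so a successful algorithm yields a single rule that is fair and efficient on all instances. This rule may treat agents asymmetrically, and averaging it over permutations need not preserve Pareto efficiency.

We therefore look for an improvement by a serial dictatorship, which amounts to assigning agents to priority levels of limited capacity. If no assignment exists, linear programming duality provides a rescaling of the agents' ranks under which the aggregate profile $G$ nearly satisfies $\Phi_G(\alpha)\le1$. Every such profile is at most $G_0$, which forces $\alpha\le\alpha_*$. The full proof is in Appendix C.2.

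## 6 Learning with one-item memory

With one stored item, each agent reports one bit per round. The algorithm of [1] aims at a common threshold for all agents. We use different thresholds and rotate the agents among them.

**Form of the rule.** Fix $p\in[0,1]^n$ with $p_n=1$. The *priority rule* $\pi_p$ orders the agents by a uniformly random cyclic shift. It gives the item to the first position $k$ whose occupant has rank at most $p_k$. With $r_k=\prod_{j\le k}(1-p_j)$, every agent has profile
$$G_p(s)=\sum_{k=1}^nr_{k-1}\min\{p_k,\,1-e^{-s/n}\}.\tag{4}$$

**Choice of the thresholds.** Let
$$\beta_*=\min_{a>0}\frac{1+a}{a+J(a)},\qquad J(a)=\int_a^\infty(x/a)^ae^{a-x}\,dx.\tag{5}$$
From now on $a$ denotes a minimizer. Numerically, $a\approx1.41$ and $\beta_*\approx0.6630$. Define
$$h(x)=\begin{cases}\beta_*,&0\le x\le a,\\ \beta_*(x/a)^ae^{a-x},&x>a,\end{cases}\qquad z(x)=\int_x^\infty h.$$
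We will see that $\int_a^\infty z(x)\,dx/x=1$. We can thus define $a=x_0<x_1<\dots<x_n=\infty$ and the thresholds by
$$\int_a^{x_k}z(x)\frac{dx}{x}=\frac kn,\qquad p_k=1-\frac{x_{k-1}}{x_k}.\tag{6}$$

**Proposition 2.** *For every $n\ge2$, the priority rule with thresholds (6) is balanced, and $\Phi_{G_p}(\beta_*)\le1$.*

The proof is in Appendix B.

**Estimation of the thresholds.** The next algorithm learns the uniform mixture of any finite list of priority rules. Like Algorithm 1, it does not need to know $T$.

> **Algorithm 2 (Rotating thresholds).** *Input:* a finite list of threshold vectors.
>
> In epoch $k=1,2,\dots$, run the following block once for each vector in the list and each cyclic shift. An agent's *target* is the threshold of her position.
>
> 1. *Search.* Run $k^2$ trials of $1+k^3$ rounds each, allocating arbitrarily. In a trial, every agent who is still searching stores the first item. Its rank is estimated by the fraction of the next $k^3$ items that she prefers to it. If the estimate is within $2/k$ of her target, she keeps that item for the rest of the block.
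> 2. *Allocate.* For $k^6$ rounds, give each item to the first agent in the order who prefers it to her stored item. If there is none, give it to the last agent.

**Theorem 3.** *We have $\inf_n\beta_n=\lim_{n\to\infty}\beta_n=\beta_*$. Moreover, for every $n\ge2$, every instance and all sufficiently large $T$, with probability at least $1-C/T$, Algorithm 2 with thresholds (6) is EF and $(\beta_*-CT^{-1/7})$-PO.*

*Sketch of proof.* The guarantee follows from Propositions 1 and 2. For the converse, we use the rescaled profile from Theorem 2. A decision based on one bit per agent is bounded by an optimal stopping problem, which gives a linear constraint on that profile. We choose the stopping reward so that this constraint is tangent to the convex functional $G\mapsto\Phi_G(\beta_*)$ at the limiting profile of our schedule. The full proof is in Appendix C.3.

For identical agents, let $\gamma_*\approx0.745$ be the solution of $\int_0^1\big(y(1-\ln y)+1/\gamma_*-1\big)^{-1}dy=1$.

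**Theorem 4.** *We have $\inf_n\gamma_n=\lim_{n\to\infty}\gamma_n=\gamma_*$. The upper bound holds even without the fairness requirement.*

*Sketch of proof.* The prophet inequality gives a mixture of priority rules whose profile is at least $(\gamma_*-\varepsilon)G_0$. Conversely, one bit from each of $n$ agents is worth no more than optimal stopping over $n+1$ draws. The full proof is in Appendix C.4.

## 7 Discussion

The constants $\alpha_*$, $\beta_*$ and $\gamma_*$ are the best guarantees that hold for all numbers of agents. Apart from $\alpha_2$, we do not determine the optimum for each fixed $n$, nor the constants for memory sizes above one. Our impossibility results exclude a success probability that tends to one with $T$. They do not bound the failure probability from below uniformly in $n$. The rate $T^{-1/7}$ has not been optimized, and all our arguments use independence across agents.

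## Appendix A. Useful background

**Layer-cake representation.** For each valuation $v_i$ there is a finite measure $\mu_i$ on $(0,\infty]$ such that $v_i(U_i)=\int\mathbf 1\{R_i\le s\}\,\mu_i(ds)$ almost surely. Hence, for every rule,
$$u_{ii}(\pi)=\frac1n\int G_i^\pi\,d\mu_i.\tag{7}$$

**Optimal stopping.** Let $Z_1,\dots,Z_n$ be independent, bounded and nonnegative. Suppose they are inspected in the order $Z_n,\dots,Z_1$, and that rejecting all of them pays $\eta\ge0$. By backward induction, the optimal expected payoff is $W_n$, where
$$W_0=\eta,\qquad W_k=W_{k-1}+\mathbb E(Z_k-W_{k-1})_+.\tag{8}$$
It is attained by accepting $Z_k$ when $Z_k\ge W_{k-1}$.

**The i.i.d. prophet inequality** [10, 11, 12]. Let $c_n$ be the infimum of $W_n/\mathbb E\max_kZ_k$, with $\eta=0$, over i.i.d. bounded nonnegative rewards of positive mean. Then $c_n\ge\gamma_*$ for every $n$, and $c_n\to\gamma_*$.

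## Appendix B. Proof of Propositions 1 and 2

### B.1 Proof of Proposition 1

The profiles coincide, so $\mathbb P(I=i)=1/n$ and $G(\infty)=1$. The derivative $G'(s)=\mathbb P(I=i\mid R_i=s)e^{-s/n}$ is nonincreasing, so $G$ is concave.

**Part 1.** Use the identity $2\operatorname{Cov}(f(X),g(X))=\mathbb E[(f(X)-f(X'))(g(X)-g(X'))]$, where $X,X'$ are independent and uniform. It shows that $v_i(U_i)$ has strictly positive covariance with $\mathbb P(I=i\mid U_i)$ and nonpositive covariance with $\mathbb P(I=j\mid U_i)$. Therefore $u_{ii}>\mathbb Ev_i(U_i)/n\ge u_{ij}$.

**Part 2.** Suppose that $\pi'$ and $s_1,\dots,s_n$ witness $\alpha$-improvability. For a nonempty $A\subseteq[n]$, put $S_A=\frac1n\sum_{i\in A}s_i$. Under $\pi'$, the events $\{I=i,R_i\le s_i\}$ for $i\in A$ are disjoint. They lie in $\bigcup_{i\in A}\{R_i\le s_i\}$, which has probability $1-e^{-S_A}$. Thus
$$\frac1n\sum_{i\in A}G(s_i)<\alpha(1-e^{-S_A}).\tag{9}$$
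Taking $A=\{i\}$ gives $G(s_i)/s_i<\alpha$.

For $\lambda\in[0,\alpha)$, apply (9) to $A=\{i:G(s_i)>\lambda s_i\}$. We obtain
$$\frac1n\sum_i\big(G(s_i)-\lambda s_i\big)_+<\sup_{S\ge0}\big[\alpha(1-e^{-S})-\lambda S\big]=\int_0^\alpha\frac{(y-\lambda)_+}{y}\,dy.\tag{10}$$
The last two expressions both equal $\alpha-\lambda-\lambda\ln(\alpha/\lambda)$, read as $\alpha$ when $\lambda=0$. They are positive, so (10) also holds when $A$ is empty.

The function $H$ in (1) is the perspective of the concave function $G$. It is concave and nondecreasing, with $H(0+)=0$. It is therefore strictly increasing as long as it is below its supremum. Since $\Phi_G(\alpha)<\infty$, that supremum is at least $\alpha$.

Hence $H$ has a convex increasing inverse $\psi$ on $[0,\alpha)$, with $\psi(0)=0$. We can write
$$\psi(y)=\int_{[0,\alpha)}(y-\lambda)_+\,\kappa(d\lambda)$$
for a nonzero positive measure $\kappa$. Since $H(1/s_i)=G(s_i)/s_i<\alpha$, for each $i$ we have
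$$\int\big(G(s_i)-\lambda s_i\big)_+\kappa(d\lambda)=s_i\,\psi\big(H(1/s_i)\big)=1.$$
Integrating (10) against $\kappa$ gives
$$1<\int_0^\alpha\frac{\psi(y)}y\,dy=\int_0^\infty\!\!\int_0^\alpha\mathbf 1\{H(\zeta)<y\}\,\frac{dy}{y}\,d\zeta=\Phi_G(\alpha),$$
a contradiction.

**Part 3.** Suppose that a rule $\pi'$ satisfies $\alpha u_{ii}(\pi')>u_{ii}(\pi)$ for all $i$. By (7), each $i$ has some $s_i\in(0,\infty]$ with $\alpha G_i^{\pi'}(s_i)>G(s_i)$. By continuity $s_i$ can be taken finite, so $\pi$ is $\alpha$-improvable.

Under our hypothesis, the convex set $\{(u_{ii}(\pi'))_i:\pi'\text{ a rule}\}$ therefore misses the open orthant $\{y:y_i>u_{ii}(\pi)/\alpha\text{ for all }i\}$. A separating hyperplane has a nonzero, nonnegative normal $\omega$, which we normalize. Since $\sup_{\pi'}\sum_i\omega_iu_{ii}(\pi')=\mathbb E\max_i\omega_iv_i(U_i)$, we obtain (2). ∎

### B.2 Proof of Proposition 2

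**Identities for $h$.** The ratio in (5) is continuous and equals $2/3$ at $a=1$. It tends to $1$ as $a\to0$, because $J(a)\to1$. It also tends to $1$ as $a\to\infty$, because $J(a)/a=\int_0^\infty((1+y)e^{-y})^a\,dy\to0$. So the minimum is attained at an interior point.

Differentiating under the integral gives
$$1+J'(a)=\int_a^\infty(x/a)^ae^{a-x}\ln(x/a)\,dx.$$
The first-order condition in (5) is $\beta_*(1+J'(a))=1$. By Fubini's theorem,
$$\int_a^\infty z(x)\frac{dx}x=\int_a^\infty h(x)\ln\frac xa\,dx=1.\tag{11}$$
For $x>a$ we have $xh'(x)=-(x-a)h(x)$. Integration by parts and (5) give
$$\int_a^\infty z=\int_a^\infty(x-a)h(x)\,dx=\int_0^\infty h=\beta_*(a+J(a))=1+a.\tag{12}$$
Finally, $\ln(\beta_*/h(x))=x-a-a\ln(x/a)$ for $x>a$. Combining (11) and (12) yields
$$\int_0^\infty h\ln(\beta_*/h)=1.\tag{13}$$

**Balance.** In any priority rule, increasing $U_i$ can only move the item from $i$ to another agent. This gives the monotonicity conditions of Definition 2. The winning probability of $i$ is nonconstant because $0<p_1<1$.

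**A lower bound on the profile.** Here $r_k=a/x_k$. Fix $s$ and put $\varphi(x)=\min\{sz(x),1\}/x$. Since $\varphi(x)\le1/x$, on $[x_{k-1},x_k)$ we have $a/x\le r_{k-1}\exp(-\int_{x_{k-1}}^x\varphi)$. Moreover, (6) gives $\int_{x_{k-1}}^{x_k}\varphi\le\min\{\ln(x_k/x_{k-1}),s/n\}$. Hence
$$\int_{x_{k-1}}^{x_k}\frac ax\varphi(x)\,dx\le r_{k-1}\Big(1-e^{-\int_{x_{k-1}}^{x_k}\varphi}\Big)\le r_{k-1}\min\{p_k,1-e^{-s/n}\}.$$
Summing over $k$, using (4) and setting $s=1/\zeta$, we obtain
$$\zeta G_p(1/\zeta)\ge H_*(\zeta):=\int_a^\infty\frac a{y^2}\min\{z(y),\zeta\}\,dy.$$

For $x\ge a$, integration by parts gives
$$H_*(z(x))=z(x)\Big(1-\frac ax\Big)+\int_x^\infty\frac{a\,z(y)}{y^2}\,dy=\int_x^\infty h(y)\Big(1-\frac ay\Big)dy=h(x).$$
Also $H_*(\zeta)=\beta_*$ for $\zeta\ge z(a)$. Substituting $\zeta=z(x)$ in (1) and using (13), we get $\Phi_{G_p}(\beta_*)\le\int_a^\infty h\ln(\beta_*/h)=1$. ∎

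## Appendix C. Proof of the theorems

We use three lemmas, which are proved in Appendix C.5.

**Lemma 1 (Tracking).** *For Algorithm 1, let $\pi$ be rank maximization and $\rho_T=\sqrt{\ln T/T}$. For Algorithm 2, let $\pi$ be the uniform mixture of the listed priority rules and $\rho_T=T^{-1/7}$. With probability at least $1-C/T$,*
$$\max_{i,j}|V_i(A_j)/T-u_{ij}(\pi)|\le C\rho_T.$$

**Lemma 2 (Limit rule).** *Consider an algorithm whose decisions depend only on the ranks, the horizon and internal randomness. There is a rule $\pi$ with the following properties.*

1. *If the algorithm attains the Pareto ratio $\alpha$, then $\mathbb P_\pi(I=i)=1/n$ for all $i$, and $\pi$ is not $\alpha$-improvable.*
2. *Suppose it has welfare ratio $\gamma$ with probability tending to one on the identical instance given by a continuous $v$. Then $\mathbb E_\pi v(U_I)\ge\gamma\,\mathbb E\max_iv(U_i)$.*
3. *Suppose it has one-item memory. Let $f_1,\dots,f_n:[0,1]\to[0,\infty)$ be continuous and nonincreasing, and let $\eta\ge\max_i\mathbb Ef_i(U_i)$. Then $\mathbb E_\pi f_I(U_I)$ is at most the largest value of $W_n$ in (8) over all orderings of the rewards $f_i(U_i)$.*

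**Lemma 3 (Rescaling).** *Fix $\alpha\in(0,1]$, $\delta\in(0,1)$ and an integer $K\ge1$. There are $M$ and $n_0$, depending only on these, such that the following holds for $n\ge n_0$. Suppose that $\mathbb P_\pi(I=i)=1/n$ for all $i$ and that $\pi$ is not $\alpha$-improvable. Then there are $m_1,\dots,m_n\in[0,M]$ with average $1$ such that $H(\zeta)=\zeta\,\mathbb P_\pi(R_I\le m_I/\zeta)$ satisfies*
$$\int_0^\infty\min\Big\{\ln_+\frac{\alpha e^{-\delta}}{H(\zeta)},\,K\delta\Big\}\,d\zeta\le\frac1{1-\delta}.\tag{14}$$

### C.1 Proof of Theorem 1

We prove a more general statement. Suppose an algorithm tracks, as in Lemma 1, a balanced rule that is not $\alpha$-improvable. On the event of Lemma 1, part 1 of Proposition 1 gives envy-freeness for large $T$.

Take $\omega$ from (2) and put $b=\mathbb E\max_i\omega_iv_i(U_i)>0$. By Hoeffding's inequality, with probability at least $1-T^{-2}$, every allocation $B$ satisfies
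$$\frac1T\sum_i\omega_iV_i(B_i)\le\frac1T\sum_t\max_i\omega_iv_i(U_{it})\le b+\sqrt{\ln T/T}.$$
The algorithm's allocation satisfies $\frac1T\sum_i\omega_iV_i(A_i)\ge\alpha b-C\rho_T$. It is therefore $(\alpha-C'\rho_T)$-PO for a large enough constant $C'$.

Theorem 1 is the case of rank maximization with $\alpha=\alpha_*$, by (3) and part 2 of Proposition 1. ∎

### C.2 Proof of Theorem 2

**Many agents.** Theorem 1 gives $\alpha_n\ge\alpha_*$ for all $n$. Suppose that $\alpha$ is attainable for infinitely many $n$. Fix $\delta$ and $K$, and apply Lemmas 2 and 3 for a large such $n$. Since the $m_i$ average to $1$,
$$\mathbb P_\pi(R_I\le m_Is)\le\mathbb P(\exists i:R_i\le m_is)=1-e^{-s}.$$
So (14) remains true when $H(\zeta)$ is replaced by $\zeta G_0(1/\zeta)$, and the resulting inequality does not involve $n$. Let $K\to\infty$ and then $\delta\to0$. Monotone convergence gives $\Phi_{G_0}(\alpha)\le1$, that is, $\alpha\le\alpha_*$. Thus $\limsup_n\alpha_n\le\alpha_*$.

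**Two agents.** Let $\phi=(\sqrt5-1)/2$ and $\alpha=(1+\sqrt5)/4$. Note that
$$\alpha=\frac{1+\phi}2=1-\frac{\phi^2}2=\frac1{2\phi}.$$
Suppose that rank maximization is $\alpha$-improvable. Put $b_i=e^{-s_i/2}$, and assume $b_1\ge b_2$. For $A=\{1\}$, inequality (9) gives $b_1<2\alpha-1=\phi$. For $A=\{1,2\}$, it gives
$$\alpha>1-\frac{(b_1-b_2)^2}{2(1-b_1b_2)}\ge1-\frac{b_1^2}2>\alpha.$$
The middle step uses $b_1-b_2\le b_1$ and $b_1-b_2\le b_1(1-b_1b_2)$. This is a contradiction, so Appendix C.1 yields $\alpha_2\ge\alpha$.

The reverse bound is due to [1]; we include its short proof. Consider the limit rule of an algorithm attaining a ratio $\alpha'$. We have $\mathbb P(U_I\le\phi^2)\le1-(1-\phi^2)^2=\phi$. So one agent, say agent 1, has $\mathbb P(I=1,U_1\le\phi^2)\le\phi/2$.

Give her all items with $U_1\le\phi^2$, and give the remaining fraction $\phi$ to agent 2. Agent 1's profile at that threshold grows by a factor of at least $2\phi$. Agent 2's profile grows by a factor tending to $2\phi$ as $s_2\to\infty$. By Lemma 2, $\alpha'\le1/(2\phi)$. ∎

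### C.3 Proof of Theorem 3

The guarantee, and with it $\beta_n\ge\beta_*$, follows from Propositions 1 and 2 and Appendix C.1.

For the converse, suppose that $\alpha$ is attainable with one-item memory for infinitely many $n$. Fix $\delta$ and $K$. For large such $n$, take $\pi$, $m$ and $H$ from Lemmas 2 and 3.

**Construction of the reward.** Define
$$w(x)=\int_x^\infty z,\qquad f(s)=\int_0^\infty z(x)\mathbf 1\{s\le1/z(x)\}\,dx,\qquad\Lambda(y)=\int_0^\infty(f(s)-y)_+\,ds.$$
The function $z$ is integrable and strictly decreasing. Hence $f$ is bounded, continuous and nonincreasing, with $f(\infty)=0$.

The set $\{x:s\le1/z(x)\}$ is a half-line, so
$$(f(s)-w(x))_+=\int_0^xz(y)\mathbf 1\{s\le1/z(y)\}\,dy.$$
Integrating over $s$ gives $\Lambda(w(x))=x$. By (12), $w(a)=1+a$. Substituting $y=w(x)$ and using (11),
$$\int_0^{1+a}\frac{dy}{\Lambda(y)}=\int_a^\infty z(x)\frac{dx}x=1.\tag{15}$$

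**Bound on the stopping value.** Let $Z_i=f(R_i/m_i)$, with $Z_i=0$ if $m_i=0$. Each $Z_i$ is a continuous nonincreasing function of $U_i$. Put $\eta_n=\mathbb Ef(R_1/M)$. Then $\mathbb EZ_i\le\eta_n$, and $\eta_n\to0$ as $n\to\infty$.

The density of $R_i/m_i$ is at most $m_i/n$, so $\mathbb E(Z_i-y)_+\le(m_i/n)\Lambda(y)$. Fix any ordering and relabel the agents accordingly. The recursion (8) with $\eta=\eta_n$ satisfies
$$0\le W_k-W_{k-1}\le\min\Big\{\eta_n,\ \frac{m_k}n\Lambda(W_{k-1})\Big\}.$$
In particular $W_k-\eta_n\le W_{k-1}$. Since $\Lambda$ is nonincreasing,
$$\int_{W_{k-1}-\eta_n}^{W_k-\eta_n}\frac{dy}{\Lambda(y)}\le\frac{m_k}n.$$
Summing over $k$ and comparing with (15) gives $W_n\le1+a+\eta_n$. By Fubini's theorem and part 3 of Lemma 2,
$$\int_0^\infty H(z(x))\,dx=\mathbb E_\pi Z_I\le1+a+\eta_n.\tag{16}$$

**Conclusion.** Put $\alpha'=\alpha e^{-\delta}$ and fix $X>0$. Choose $K$ so large that $\ln(\alpha'/h(x))+1\le K\delta$ on $[0,X]$. The inequality $-\ln y\ge1-y$ gives, for $x\in[0,X]$,
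$$\min\Big\{\ln_+\frac{\alpha'}{H(z(x))},K\delta\Big\}\ge\ln\frac{\alpha'}{h(x)}+1-\frac{H(z(x))}{h(x)}.$$
Multiply by $h(x)=-z'(x)$ and integrate over $[0,X]$. By (14) and (16),
$$\frac1{1-\delta}\ge\int_0^Xh\,\Big(\ln\frac{\alpha'}h+1\Big)-(1+a+\eta_n).$$
Let $n\to\infty$, then $X\to\infty$, then $\delta\to0$. By (12) and (13), the inequality becomes
$$1\ge(1+a)\ln(\alpha/\beta_*)+1.$$
Hence $\alpha\le\beta_*$, and $\limsup_n\beta_n\le\beta_*$. ∎

### C.4 Proof of Theorem 4

**Guarantee.** Fix a small $\varepsilon>0$. We claim that some finite mixture $G$ of the profiles (4) satisfies $G/G_0>\gamma_*-\varepsilon$ on the compact interval $[\varepsilon,\infty]$.

Suppose not. Then the convex hull of the functions $G_p/G_0$ is disjoint from the open convex set $\{g\in C([\varepsilon,\infty]):g>\gamma_*-\varepsilon\}$. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ with $\int G_p/G_0\,d\nu\le\gamma_*-\varepsilon$ for all $p$.

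Consider the bounded i.i.d. rewards $Z_i=\int\mathbf 1\{R_i\le s\}\,\nu(ds)/G_0(s)$. Their expected maximum is $1$. The optimal stopping strategy uses rank thresholds $p$ with $p_n=1$, and it earns $\int G_p/G_0\,d\nu$. This contradicts $c_n\ge\gamma_*$ and proves the claim. By a small perturbation, we may take the mixture weights rational.

For $s<\varepsilon$, concavity gives $G(s)\ge sG(\varepsilon)/\varepsilon$. Since $G_0(s)\le s$, we obtain on all of $[0,\infty]$
$$G\ge\gamma\,G_0,\qquad\gamma:=(\gamma_*-\varepsilon)\frac{1-e^{-\varepsilon}}{\varepsilon}.$$
For small $\varepsilon$ we have $G'(0)\ge\gamma>1/n$, so the winning probabilities are nonconstant and the mixture is balanced. By (7), its expected welfare on an identical instance is $\int G\,d\mu_1\ge\gamma\int G_0\,d\mu_1$, and the last integral is the optimal expected welfare.

Run Algorithm 2 on a list that represents the mixture, with repetitions. Lemma 1, part 1 of Proposition 1 and the law of large numbers give $\gamma_n\ge\gamma$. Now let $\varepsilon\to0$.

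**Converse.** Let $v$ be continuous and strictly decreasing. Apply parts 2 and 3 of Lemma 2 with $f_i=v$ and $\eta=\mathbb Ev(U_1)$. Stopping over $n$ draws with this outside option has the same value as stopping over $n+1$ draws without it. Call that value $S_{n+1}(v)$. Any welfare ratio $\gamma$ achieved with probability tending to one satisfies
$$S_{n+1}(v)\ge\gamma\,\mathbb E\max_{i\le n}v(U_i)\ge\gamma\,\frac n{n+1}\,\mathbb E\max_{i\le n+1}v(U_i).$$
The two outer quantities are homogeneous in $v$ and continuous in $L^1$. The inequality between them thus extends to all bounded nonnegative rewards. Hence $\gamma\le(1+1/n)c_{n+1}$, which tends to $\gamma_*$. ∎

### C.5 Proof of auxiliary lemmas

#### Proof of Lemma 1

**Algorithm 1.** Given $U_{it}$, the variable $(t-1)\widehat U_{it}$ is binomial with success probability $U_{it}$. Let $\varepsilon_t=\sqrt{\ln T/(t-1)}$. By Hoeffding's inequality, with probability at least $1-2n/T$, we have $|\widehat U_{it}-U_{it}|\le\varepsilon_t$ for all $i$ and all $2\le t\le T$.

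On this event, the algorithm departs from rank maximization at a round $t\ge2$ only if the two smallest ranks differ by at most $2\varepsilon_t$. These events are independent across rounds and have probability at most $2n\varepsilon_t$. By Hoeffding's inequality, only $O(\sqrt{T\ln T})$ of them occur, with probability at least $1-T^{-2}$. The same inequality controls the bundle values under exact rank maximization, which are sums of i.i.d. terms in $[0,1]$.

**Algorithm 2.** Consider one agent's search in epoch $k$. Define the rank estimate for each of the $k^2$ candidates, whether or not she is still searching. All the estimates are within $1/k$ of the true ranks, except with probability $2k^2e^{-2k}$. Some candidate has rank within $1/k$ of the target, except with probability $(1-1/k)^{k^2}\le e^{-k}$. When both events hold, she keeps an item whose rank is within $3/k$ of her target.

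Let $N=\Theta(T^{1/7})$ be the epoch containing round $T$. Discard epoch $N$, the epochs $k<N^{6/7}$, and all search rounds. This removes $O(N^6)=O(T^{6/7})$ rounds. By a union bound, all searches in the remaining epochs succeed with probability $1-O(1/T)$.

In a remaining round of epoch $k$, the decision then agrees with the one given by the exact thresholds, unless some rank is within $3/k$ of its target. These exceptions are independent across rounds and have probability at most $6n/k$. By Hoeffding's inequality, their number is $O(N^6)$ with probability $1-O(1/T)$.

The outcomes under the exact thresholds are independent across rounds. Each complete epoch gives equal time to all vectors and shifts, so their average law is $\pi$. A last application of Hoeffding's inequality completes the proof. ∎

#### Proof of Lemma 2

Let $\pi_T=\frac1T\sum_t\delta_{(U_t,I_t)}$, where $U_t=(U_{it})_i$. Its law does not depend on the instance. The probability measures on $[0,1]^n\times[n]$ form a compact space in the weak topology. So there is a measure $\pi$ such that
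$$\limsup_{T\to\infty}\mathbb P(\pi_T\in O)>0\quad\text{for every neighborhood }O\text{ of }\pi.\tag{17}$$
Otherwise, finitely many sets of vanishing probability would cover the space.

We use the following consequence of (17). If $F$ is weakly continuous and $\mathbb P(F(\pi_T)<-\varepsilon)\to0$ for every $\varepsilon>0$, then $F(\pi)\ge0$. Together with the law of large numbers, this shows that $U$ is uniform under $\pi$, so $\pi$ is a rule. It also gives part 2.

**Part 1.** Envy-freeness on the instance $v_i(u)=1-\varepsilon u$ implies $\mathbb P_\pi(I=i)\ge(1-\varepsilon)\mathbb P_\pi(I=j)$ for all $i,j$. As $\varepsilon$ is arbitrary, the shares are equal.

Suppose that $\pi'$ and $(s_i)$ witness $\alpha$-improvability. Approximate each indicator $\mathbf 1\{R_i\le s_i\}$ in $L^1$ by a continuous, strictly decreasing valuation $v_i$. For a close enough approximation and some $\varepsilon>0$,
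$$\alpha\big(u_{ii}(\pi')-\varepsilon\big)>u_{ii}(\pi)+\varepsilon\quad\text{for all }i.$$
Apply $\pi'$ to each item independently. With probability tending to one, this produces an allocation $B$ with $V_i(B_i)/T>u_{ii}(\pi')-\varepsilon$ for all $i$.

By (17), along a subsequence, $V_i(A_i)/T<u_{ii}(\pi)+\varepsilon$ holds for all $i$ with probability bounded away from zero. When both events occur, $A$ is not $\alpha$-PO. This contradicts attainability.

**Part 3.** Condition on the internal randomness and on all ranks before round $t$. The ranks $\theta_i$ of the stored items are then fixed; set $\theta_i=1$ if agent $i$ stores nothing. The recipient $I_t$ is a function of the independent bits $\mathbf 1\{U_{it}<\theta_i\}$.

Let $d_i=\mathbb E[f_i(U_{it})\mid U_{it}<\theta_i]$. By monotonicity, the conditional mean on the complementary event is at most $\eta$. The conditional expected reward of the round is therefore at most
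$$\mathbb E\max\big(\{\eta\}\cup\{d_i:U_{it}<\theta_i\}\big).$$
This is the expected payoff of the following stopping strategy. Inspect the agents in decreasing order of $d_i$, accept the first one with $U_{it}<\theta_i$ and $d_i>\eta$, and take $\eta$ if there is none. So it is at most $W_n$ for that ordering.

By the Azuma–Hoeffding inequality, the average reward over $T$ rounds exceeds the largest such $W_n$ by at most $o_P(1)$. The consequence of (17) stated above transfers the bound to $\pi$. ∎

#### Proof of Lemma 3

For $k\in[K]$, put
$$y_k=\alpha e^{-k\delta},\qquad\sigma_{ik}=\inf\{s>0:G_i^\pi(s)<y_ks\}.$$
Equal shares give $G_i^\pi\le1$, so $0\le\sigma_{ik}\le1/y_k$. By continuity,
$$G_i^\pi(s)\ge y_ks\qquad\text{for }0\le s\le\sigma_{ik}.\tag{18}$$
Given an assignment $i\mapsto k(i)$ of agents to levels, the *load* of level $k$ is $\frac1n\sum_{i:k(i)=k}\sigma_{ik}$.

**Every assignment has a load of at least $\delta$.** Suppose that all loads are below $\delta$. Choose $s_i>0$ with $G_i^\pi(s_i)<y_{k(i)}s_i$, so close to $\sigma_{i,k(i)}$ that the loads computed with the $s_i$ stay below $\delta$.

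Order the agents by increasing level. Let $\pi'$ give the item to the first agent with $R_i\le s_i$, and allocate it arbitrarily if there is none. Let $S_i=\frac1n\sum_{j\text{ before }i}s_j$. Then $S_i+s_i/n\le k(i)\delta$. Using $1-e^{-x}\ge xe^{-x}$,
$$\alpha G_i^{\pi'}(s_i)\ge\alpha ne^{-S_i}(1-e^{-s_i/n})\ge\alpha s_ie^{-S_i-s_i/n}\ge y_{k(i)}s_i>G_i^\pi(s_i).$$
So $\pi$ is $\alpha$-improvable, a contradiction.

**Every fractional assignment has a load above $\delta(1-\delta)$.** A fractional assignment gives each agent a distribution on $[K]$, and its loads are the expected loads. Suppose that they are all at most $\delta-\delta^2$, and draw the agents' levels independently.

Each load has variance at most $1/(ny_K^2)$. If $n>K/(y_K^2\delta^4)$, Chebyshev's inequality and a union bound give an assignment whose loads are all below $\delta$. This contradicts the previous step, and it fixes $n_0$.

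**Duality.** By the minimax theorem, there is a nonzero vector $q\in[0,\infty)^K$ with
$$\frac1n\sum_i\min_kq_k\sigma_{ik}>\delta(1-\delta)\sum_kq_k.$$
Scale $q$ so that the numbers $m_i=\min_kq_k\sigma_{ik}$ have average $1$. Then every $q_k$ is positive, and
$$\delta\sum_kq_k\le\frac1{1-\delta},\qquad m_i\le\frac{q_1}{y_1}\le M:=\frac1{\delta(1-\delta)y_1}.$$

If $\zeta\ge q_k$, then $m_i/\zeta\le\sigma_{ik}$ for every $i$. By (18),
$$H(\zeta)=\frac\zeta n\sum_iG_i^\pi(m_i/\zeta)\ge y_k.$$
It follows that
$$\min\{\ln_+(y_1/H(\zeta)),K\delta\}\le\delta\,\#\{k:q_k>\zeta\}.$$
Indeed, if $k$ is the first index with $q_k\le\zeta$, the left side is at most $(k-1)\delta$ and the right side is at least that. If there is no such index, the right side equals $K\delta$.

Integrating over $\zeta$ bounds the left side of (14) by $\delta\sum_kq_k\le1/(1-\delta)$. ∎
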